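\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\hy}{\bs{y}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Ppar}{\Pi_{\parallel}}
\newcommand{\Pperp}{\Pi_{\perp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal component-wise rates for distributed optimization\\
in the Estimation Network Design framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partially separable optimization problem over a network, some components of
the decision vector are shared by nearby agents and others by distant ones. The
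Estimation Network Design (END) framework of Bianchi and Grammatico gives each
component its own communication graph. For smooth convex costs, their guarantee
is $O(1/k)$, holds for a running average, and depends on the worst of these
graphs. Known accelerated methods reach $O(1/k^2)$, but still multiply the whole
error by the largest squared averaging time. We give a method whose last iterate
has error $O(1/k^2)$, and in which the contribution of each component is
multiplied only by its own squared averaging time. Nothing is lost in the number
of components or of time scales. Together with a lower bound, this determines the
worst-case error of linear-span methods up to absolute constants, for every
strongly connected network, every sparsity pattern and all component-wise bounds
on smoothness and solution size.
\end{abstract}

\section{Introduction}

Estimation and control problems over large networks are often \emph{partially
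separable}: the objective is a sum of private costs, and each cost involves a few
components of the decision vector. Each component then needs to be stored and
exchanged only within a cluster of agents \cite{Mota}. The clusters can be very
different. Two neighbors agree on a shared variable in one round, whereas a
variable that couples opposite ends of the network needs as many rounds as the
diameter.

Bianchi and Grammatico describe such schemes by Estimation Network Design (END)
\cite{END,BG}, which assigns a graph to each component. Their main rate result
\cite[Th.~1]{BG} concerns the END version of the ABC family \cite{ABC}, which
includes EXTRA, NIDS and gradient tracking. For smooth convex costs, the running
average of the iterates has error $O(1/k)$. The constant depends on the smallest
spectral gap among all the components.

Acceleration improves the order. For a single graph with condition number $\chi$,
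Li and Lin \cite{LiLin}, building on \cite{QuLi}, obtain error $O(\chi/k^2)$ after
$k$ communication rounds, which matches the lower bound in \cite{Scaman}. Optimal
and near-optimal methods for affine constraints \cite{Salim,Yarmoshik} can be
applied to END, but their rates involve the condition number of the whole
constraint matrix. Let $\tau_p$ be the number of rounds needed to average
component $p$, let $R_p$ be the initial distance of its estimates from a solution,
and let $L$ be the smoothness constant. The leading term given by these approaches
is at best of order
\begin{equation}\label{eq:old}
 \frac{L}{k^2}\Big(\max_p\tau_p^2\Big)\sum_p R_p^2 .
\end{equation}
Thus one slow component degrades the guarantee for all the others. Rescaling the
components by factors $c_p$ does not help: it replaces $L\sum_pR_p^2$ by
$L(\max_pc_p^2)\sum_pR_p^2/c_p^2$, which is no smaller.

Several works separate time scales in related models. Kovalev, Gasnikov and
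Malinovsky \cite{MinMin} use nested loops to separate the gradient complexities of
two blocks of variables. Accelerated coordinate descent has block-wise bounds
under non-uniform sampling \cite{QuRichtarik}, with a common memory and no delays.
Even, Hendrikx and Massouli\'e \cite{Even} treat heterogeneous delays for strongly
convex problems. Closest in aim, Zhang and Jaillet \cite{ZhangJaillet} update dual
blocks at different frequencies and obtain bounds in terms of weighted averages of
the update periods. Without strong convexity their rate is $O(1/k)$.

\emph{Contributions:} We replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
 \frac{L}{k^2}\sum_p\tau_p^2R_p^2 ,
\end{equation}
for any number of components, coupled through arbitrary smooth convex costs. We
are not aware of an earlier bound of this form. Specifically:
\begin{itemize}
\item[(i)] \emph{The bound holds for the last iterate of a single-loop method.}
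The method uses one gradient and one communication round per iteration. With
inexact averaging there is an extra heterogeneity term, which is also
component-wise (Theorem~\ref{th:main}). Under the hypotheses of
\cite[Th.~1]{BG} on the costs and the network, we obtain $O(1/k^2)$ for the merit
function used there (Corollary~\ref{cor:merit}).
\item[(ii)] \emph{The bound is optimal.} A lower bound of the same form holds for
all linear-span methods, however they allocate the estimates
(Theorem~\ref{th:lower}). This gives the minimax rate on every strongly connected
network and for every sparsity pattern (Corollary~\ref{cor:minimax}).
\end{itemize}
The main new ingredient is a local correction of the point at which each agent
evaluates its gradient. It lets one descent inequality control the consensus
errors on all time scales at once. In the sensor network of
Section~\ref{sec:application}, with $N$ agents, \eqref{eq:new} is smaller than
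\eqref{eq:old} by a factor of order $N/\log N$.

\subsection{Background and notation}

Norms are Euclidean for vectors and spectral for matrices, $\col$ stacks vectors,
$\otimes$ is the Kronecker product, and $0^0=1$. The eigenvalues of a symmetric
matrix are $\lambda_1\le\lambda_2\le\dots\le\lambda_{\max}$. A differentiable
function is $L$-smooth if its gradient is $L$-Lipschitz. If $F$ is convex and
$L$-smooth, then for all $u,w$
\begin{equation}\label{eq:smooth}
 \tfrac1{2L}\|\nabla F(u)-\nabla F(w)\|^2
 \le F(u)-F(w)-\ip{\nabla F(w)}{u-w}\le\tfrac L2\|u-w\|^2 .
\end{equation}
Conversely, a convex $F$ that satisfies the right inequality is $L$-smooth
\cite[Th.~2.1.5]{Nesterov}. We also use Young's inequality
$\|\kappa*b\|_{\ell^2}\le\|\kappa\|_{\ell^1}\|b\|_{\ell^2}$ and Hardy's inequality
$\sum_{k\ge1}(\frac1k\sum_{t=1}^kb_t)^2\le4\sum_{t\ge1}b_t^2$.

\section{END with several time scales}

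We adopt the setting of \cite{BG}. Agents $i\in\mc I=\{1,\dots,N\}$ exchange data
over a directed communication graph $\mc G^{\rm C}$ in order to solve
\begin{equation}\label{eq:problem}
 \min_y\ f(y):=\sum_{i\in\mc I}f_i(y),\qquad
 y=\col((y_p)_{p\in\mc P}),\quad y_p\in\R^{n_p}.
\end{equation}
The interference graph specifies, for each $p$ in the finite set $\mc P$, the
nonempty set $\mc I_p$ of agents whose cost may depend on $y_p$. The designer
chooses a set $\mc E_p\supseteq\mc I_p$ of agents that estimate $y_p$, and a
design graph $\mc G^{\rm D}_p\subseteq\mc G^{\rm C}$ over which they exchange
these estimates. In \cite{BG} the vertex set of $\mc G^{\rm D}_p$ is $\mc E_p$. We
also allow vertices that only relay messages, which is used in
Example~\ref{ex:tree}.

\begin{assumption}\label{as:cost}
Each $f_i$ is convex and $L$-smooth, and \eqref{eq:problem} has a solution
$y^\star$.
\end{assumption}

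\subsection{END notation}

Let $N_p=|\mc E_p|$ and let $\hy_{i,p}$ be the estimate of $y_p$ held by agent $i$.
Put $\hy_p=\col((\hy_{i,p})_{i\in\mc E_p})$ and $\hy=\col((\hy_p)_{p\in\mc P})$.
Let $\bs f(\hy)$ be the sum of the costs $f_i$, each evaluated at the estimates of
agent $i$. Then $\bs f$ is convex and $L$-smooth, and every agent can compute its
own blocks of $\nabla\bs f$.

The consensus space $\mc C$ consists of the vectors in which all copies of each
component agree. We write $\Ppar$ for the orthogonal projection onto $\mc C$ and
$\Pperp=\mathrm I-\Ppar$. These maps act on each component separately, and we use
the same symbols for their blocks. The map $\Ppar$ replaces every $\hy_{i,p}$ by
$\bar y_p=\frac1{N_p}\sum_{i\in\mc E_p}\hy_{i,p}$, so
$\bs f(\Ppar\hy)=f(\bar y)$. Finally, let $\hy^\star\in\mc C$ consist of copies of
$y^\star$, and set
\[
 g^\star=\nabla\bs f(\hy^\star),\qquad R_p=\|\hy^0_p-\hy^\star_p\| .
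\]
Optimality of $y^\star$ means that $\Ppar g^\star=0$.

\subsection{Problem-dependent averaging, common analysis}

The design of component $p$ enters our analysis through two numbers. An
\emph{averaging protocol} for $p$ is a linear distributed procedure with inputs
$u^k\in\R^{N_pn_p}$ and outputs $o^k\in\R^{N_pn_p}$, $k\ge0$. Iteration $k\ge1$
starts with one communication round. Afterwards each agent in $\mc E_p$ supplies
its block of $u^k$ and reads its block of $o^k$. We require the following form of
dynamic average consensus \cite{ZhuMartinez}.

\begin{assumption}\label{as:protocol}
For each $p$ there are an averaging protocol $\mc S_p$, an integer $\tau_p\ge1$
and $\rho_p\in[0,\frac12]$ such that, for all inputs and all $k\ge0$,
\begin{equation}\label{eq:protocol}
 \Ppar o^k=\sum_{t=0}^k\Ppar u^t,\qquad
 \|\Pperp o^k\|\le\sum_{t=0}^k\rho_p^{\lfloor(k-t)/\tau_p\rfloor}\|\Pperp u^t\| .
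\end{equation}
\end{assumption}

In the examples, $o^0=u^0$, and an $N_p\times N_p$ matrix $W$ is identified with
$W\otimes\mathrm I_{n_p}$.

\begin{example}[Gossip]\label{ex:gossip}
Let $o^k=W_p^ko^{k-1}+u^k$, with doubly stochastic and possibly time-varying
weights $W_p^k$. These matrices have norm one and satisfy
$W_p^k\Ppar=\Ppar W_p^k=\Ppar$. Hence \eqref{eq:protocol} holds if
$\|W_p^{k+\tau_p}\cdots W_p^{k+1}-\Ppar\|\le\rho_p$ for all $k$.
\end{example}

\begin{example}[Averaging in the background]\label{ex:epoch}
Suppose that in $\theta$ rounds the agents can multiply a stored vector by a
matrix $M$ with $M\Ppar=\Ppar M=\Ppar$ and $\|M-\Ppar\|\le\rho_p$. Let
$o^k=o^{k-1}+u^k$, and add $(M-\mathrm I)o^{k-\theta}$ whenever $k$ is a positive
multiple of $\theta$. By time $k$, the input $u^t$ has been multiplied by $M$
exactly $\max\{0,\lfloor k/\theta\rfloor-\lceil t/\theta\rceil\}$ times. If
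$k-t\ge2\theta j$ with $j\ge1$, this number is at least $2j-1\ge j$. Hence
\eqref{eq:protocol} holds with $\tau_p=2\theta$.
\end{example}

\begin{example}[The networks of END ABC]\label{ex:cheb}
Among the hypotheses of \cite[Th.~1]{BG} is that each component has a mixing
matrix $C_p\succcurlyeq0$ whose null space is spanned by $\bs1$. We count a
product with $C_p$ as one round. Let $\chi_p=\lambda_{\max}(C_p)/\lambda_2(C_p)$
and $\theta=\lceil\sqrt{\chi_p}\rceil$. As in \cite{Scaman}, take
\[
 M=T_\theta\Big(\frac{(\lambda_{\max}+\lambda_2)\mathrm I-2C_p}
 {\lambda_{\max}-\lambda_2}\Big)\Big/\,T_\theta\Big(\frac{\chi_p+1}{\chi_p-1}\Big),
\]
where $T_\theta$ is the Chebyshev polynomial of degree $\theta$. Since
$T_\theta(1+x)\ge1+\theta^2x$ for $x\ge0$, we have $\|M-\Ppar\|\le\frac13$. (If
$\chi_p=1$, take $M=\mathrm I-C_p/\lambda_{\max}$. If $N_p=1$, take $M=\mathrm I$
and $\chi_p=1$.) Example~\ref{ex:epoch} then gives
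$\tau_p=2\lceil\sqrt{\chi_p}\rceil$ and $\rho_p=\frac13$.
\end{example}

\begin{example}[Exact averaging on directed graphs]\label{ex:tree}
Let $\mc G^{\rm C}$ be strongly connected, let $\mc E_p=\mc I_p$, and let
\begin{equation}\label{eq:dp}
 d_p=\max\Big\{1,\ \max_{i,j\in\mc I_p}\operatorname{dist}(i,j)\Big\},
\end{equation}
where $\operatorname{dist}(i,j)$ counts the edges of a shortest directed path from
$i$ to $j$. Pick a root in $\mc I_p$. Partial sums reach it in $d_p$ rounds along a
shortest-path tree, and the average is sent back in $d_p$ more rounds. This
realizes $M=\Ppar$, so Example~\ref{ex:epoch} gives $\tau_p=4d_p$ and $\rho_p=0$.
\end{example}

\section{Distributed optimization at the optimal rate}

\subsection{Accelerated END gradient tracking}

Write $\mc S_p^k(u^0;u^t)$ for the output at time $k$ of a copy of $\mc S_p$ that
receives $u^0$ at time $0$ and $u^t$ at each time $t\ge1$. Given $\gamma>0$, let
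\[
 a_k=2k-1,\qquad \omega_p=1/\tau_p,\qquad \gamma_p=\gamma/\tau_p^2,\qquad \mu=1/25 .
\]
All the variables below are stacked like $\hy$. Start from any $\hy^0$, with
$w^0=\hy^0$ and $x^0=g^0=\delta^0=e^0=z^0=s^0=0$. For $k\ge1$ and all $p$, the
agents first compute
\begin{subequations}\label{eq:alg}
\begin{align}
 v_p^k&=w_p^{k-1}-\gamma_pa_ks_p^{k-1},\label{eq:v}\\
 \hy_p^k&=\frac{(k-1)^2x_p^{k-1}+a_kv_p^k}{k^2}
 +\frac1k\Big[(1-\omega_p)(k-1)(\hy_p^{k-1}-x_p^{k-1})
 +\frac\mu L\,\delta_p^{k-1}\Big].\label{eq:y}
\end{align}
They then evaluate $g^k=\nabla\bs f(\hy^k)$ and set
\begin{align}
 \delta_p^k&=(k-1)(g_p^k-g_p^{k-1}),\qquad
 e_p^k=(1-\omega_p)e_p^{k-1}+\delta_p^k,\label{eq:e}\\
 z_p^k&=g_p^k-e_p^k/k\ \ \text{if }k\ge\tau_p,\qquad
 z_p^k=0\ \ \text{otherwise},\label{eq:z}\\
 s_p^k&=e_p^k/k+\mc S_p^k(0;\,z_p^t-z_p^{t-1})\ \ \text{if }k\ge2\tau_p,\qquad
 s_p^k=0\ \ \text{otherwise},\label{eq:s}\\
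 w_p^k&=\mc S_p^k(\hy_p^0;\,-\gamma_pa_ts_p^t),\qquad
 x_p^k=k^{-2}\mc S_p^k(0;\,a_tv_p^t).\label{eq:wx}
\end{align}
\end{subequations}
The three copies of $\mc S_p$ run in parallel, and all other operations are local.
An iteration therefore takes one communication round and one gradient per agent.
Agent $i$ needs $L$, $\gamma$ and the protocol parameters of the components it
estimates.

The variables $s,w,x$ play the same roles as in accelerated gradient tracking
\cite{QuLi,LiLin}, written here in the optimistic form of
\cite{Cutkosky,Joulani}. Step \eqref{eq:z} splits the gradient into a slow part
$z_p^k$, which is tracked over the network, and a fast part $e_p^k/k$, which
measures its variation over the last $\tau_p$ iterations or so.

The bracket in \eqref{eq:y} is the correction that separates the time scales.
Because the components are coupled by the costs, they must share one descent
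inequality. That inequality controls how the gradient changes in \emph{one}
iteration, but the disagreement on component $p$ is driven by how it changes in
$\tau_p$ iterations. The correction provides this second kind of control for every
$p$ at once (Lemma~\ref{lem:dissipation}). Gradient differences also appear in
Hessian-driven damping \cite{Attouch}. Here they enter with the opposite sign,
affect only the query point, and are forgotten at the rate $\omega_p$.

We can now state the main result. The proofs are in the appendix.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:cost} and~\ref{as:protocol} hold, and let
$0<\gamma\le10^{-6}/L$. For any $\hy^0$ and all $k\ge1$, the iterates of
\eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
 f(\bar y^k)-f(y^\star)+L\|\Pperp\hy^k\|^2\le\frac H{k^2},\qquad
 H:=2\sum_{p\in\mc P}\tau_p^2
 \Big(\frac{R_p^2}\gamma+100\,\gamma\rho_p^2\|g_p^\star\|^2\Big).
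\end{equation}
If $\hy^0\in\mc C$, then $\tau_p$ can be replaced by $\min\{\tau_p,k\}$ in $H$.
\end{theorem}

The numerical constants have not been optimized. With exact averaging and
$\gamma=10^{-6}/L$, the bound is \eqref{eq:new} up to an absolute constant,
however heterogeneous the costs are.

For a direct comparison with \cite[Th.~1]{BG}, consider its merit function
\[
 \mathfrak M(\hy)=\max\big\{\|\Pperp\hy\|\,\|g^\star\|,\
 |\bs f(\hy)-\bs f(\hy^\star)|\big\},
\]
which is linear in the consensus error. To reduce that error, the agents average a
stored iterate in the background. At each time $K\in\{1,2,4,\dots\}$ they start a
further copy of the protocols, whose only nonzero input is $\hy^K$ at time $K$.
They stop it at time $2K$, and report its last output as $\hat\hy^k$ for
$2K\le k<4K$.

\begin{corollary}\label{cor:merit}
In the setting of Theorem~\ref{th:main}, for all $k\ge2$,
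\[
 \mathfrak M(\hat\hy^k)\le\frac{32H}{k^2}
 +\frac{4\|g^\star\|\sqrt{H/L}}{k}\,\max_p\rho_p^{\lfloor k/(4\tau_p)\rfloor}
 =O(1/k^2).
\]
In particular, for the costs and matrices $C_p$ of \cite[Th.~1]{BG},
Example~\ref{ex:cheb} and $\gamma=10^{-6}/L$ give this bound with
$H\le c\sum_p\chi_p\big(LR_p^2+\|g_p^\star\|^2/L\big)$, for an absolute constant
$c$.
\end{corollary}

The maximum over the components appears only in a term that decays exponentially.

\subsection{Lower bound and minimax rate}

The following class of methods places no restriction on who stores or transmits
which component.

\begin{definition}\label{def:span}
In a \emph{linear-span method}, each agent $i$ has a memory subspace
$\mc M_{i,p}\subseteq\R^{n_p}$ for every $p\in\mc P$, initially $\{0\}$. In each
iteration, agent $i$ first adds to $\mc M_{i,p}$ the subspaces $\mc M_{j,p}$ that
its in-neighbors in $\mc G^{\rm C}$ had at the end of the previous iteration. It
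then evaluates $\nabla f_i$ at one point of $\prod_p\mc M_{i,p}$ and adds the
$p$-th block of the result to $\mc M_{i,p}$. The output is any point of
$\prod_p\big(\sum_i\mc M_{i,p}\big)$.
\end{definition}

With $\hy^0=0$, output $\bar y^k$ and the protocols of Examples~\ref{ex:gossip},
\ref{ex:cheb} or~\ref{ex:tree}, algorithm \eqref{eq:alg} is such a method. The next
theorem applies the known splitting of Nesterov's quadratic
\cite{Nesterov,ArjevaniShamir,Scaman} to each component.

\begin{theorem}\label{th:lower}
Fix $k\ge1$. For each $p$, let $\ell_p,r_p>0$ and $n_p\ge2k$, and let
$\mc A_p,\mc B_p\subseteq\mc I_p$ have the same size $m_p\ge1$. Let $\Delta_p$ be
the larger of $1$ and
$\min_{i\in\mc A_p,\,j\in\mc B_p}\operatorname{dist}(i,j)$, assumed finite. There
are costs $f_i(y)=\sum_pf_{i,p}(y_p)$ such that:
\begin{itemize}
\item[(a)] each $f_{i,p}$ is a convex $\ell_p$-smooth quadratic, and $f_{i,p}=0$
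for $i\notin\mc A_p\cup\mc B_p$;
\item[(b)] problem \eqref{eq:problem} has a solution with $\|y_p^\star\|=r_p$ for
all $p$;
\item[(c)] the output $y$ of any linear-span method after $k$ iterations satisfies
\[
 f(y)-f(y^\star)\ge\frac1{128}\sum_{p\in\mc P}m_p\ell_pr_p^2
 \min\Big\{1,\frac{\Delta_p^2}{k^2}\Big\}.
\]
\end{itemize}
\end{theorem}

Take $\ell_p=L$, and note that $R_p^2=N_pr_p^2$ when $\hy^0=0$.
Theorem~\ref{th:lower} then matches Theorem~\ref{th:main} with
Example~\ref{ex:tree} whenever one can choose $m_p$ of order $N_p$ and $\Delta_p$
of order $d_p$. This is the case on any network if each component affects a
bounded number of agents, and on a grid if the sets $\mc I_p$ are squares. If
smoothness is bounded per component, no such condition is needed.

\begin{corollary}\label{cor:minimax}
Fix a strongly connected $\mc G^{\rm C}$, sets $\mc I_p$, numbers
$\Lambda_p,r_p>0$, an integer $k\ge1$ and dimensions $n_p\ge2k$. Consider all
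problems \eqref{eq:problem} that have a solution with $\|y^\star_p\|\le r_p$ for
all $p$, and whose costs are convex, differentiable and satisfy
\[
 f_i(y+h)\le f_i(y)+\ip{\nabla f_i(y)}h
 +\tfrac12\sum_{p:\,i\in\mc I_p}L_{i,p}\|h_p\|^2\qquad\text{for all }y,h,
\]
with constants $L_{i,p}>0$, known to agent $i$, such that
$\sum_{i\in\mc I_p}L_{i,p}\le\Lambda_p$. Let $\varepsilon_k$ be the infimum over
linear-span methods of the worst-case value of $f(y)-f(y^\star)$ after $k$
iterations. Then, with $d_p$ as in \eqref{eq:dp},
\[
 \frac{\Phi_k}{384}\le\varepsilon_k\le3.2\cdot10^7\,\Phi_k,\qquad
 \Phi_k:=\sum_{p\in\mc P}\Lambda_pr_p^2\min\Big\{1,\frac{d_p^2}{k^2}\Big\}.
\]
\end{corollary}

The hard instance is separable across the components. Hence coupling the
components through the costs increases the worst-case error by at most an absolute
factor.

\section{Illustrative application}\label{sec:application}

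Consider $N=4^J$ sensors on a $2^J\times2^J$ grid, $J\ge1$, each communicating with
its grid neighbors. They estimate vector signals by minimizing a sum of convex
$L$-smooth losses, such as least squares. The signals have different ranges. For
each $j=0,\dots,J$ there are $4^{J-j}$ signals, each measured by two sensors at
distance $2^j$. Suppose that $\|y_p^\star\|\le1$ for all $p$, and start from zero.

Here $N_p=2$, $\sum_pd_p^2=(J+1)N$, $\max_pd_p^2=N$ and $|\mc P|\ge N$. The bound
\eqref{eq:old} is therefore of order $LN^2/k^2$ in the worst case.
Theorem~\ref{th:main} with Example~\ref{ex:tree} and $\gamma=10^{-6}/L$ gives
\[
 f(\bar y^k)-f(y^\star)\le\frac{64(J+1)N}{\gamma k^2}
 =O\Big(\frac{LN\log N}{k^2}\Big).
\]
For $k\ge2^J$ and signals of dimension at least $2k$, Theorem~\ref{th:lower} gives
the matching lower bound $L(J+1)N/(128k^2)$. The guaranteed number of rounds for a
given accuracy thus improves by a factor of order $\sqrt{N/\log N}$. This
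comparison concerns orders of growth, and we make no claim about practical
performance with the step size of Theorem~\ref{th:main}.

\section{Conclusion}

In smooth convex distributed optimization, each component of the decision vector
can be charged for its own averaging time only. The resulting $O(1/k^2)$ bound
holds for the last iterate and is optimal for linear-span methods up to absolute
constants.

Unlike some instances of END ABC, our method needs an upper bound on each averaging
time. It remains to adapt to unknown $\tau_p$, to reduce the constants, and to
handle nonsmooth terms.

\appendix
\section{Proof of Theorem~\ref{th:main}}

Replacing $(\bs f,L,\gamma)$ by $(\bs f/L,1,\gamma L)$ leaves $\hy^k$ unchanged and
divides both sides of \eqref{eq:main} by $L$. So assume $L=1$ and
$\gamma\le10^{-6}$. We prove \eqref{eq:main} at a fixed time $K\ge1$. Write
$u_\parallel=\Ppar u$ and $u_\perp=\Pperp u$, and for a sequence let
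$\|u\|_K=(\sum_{k=0}^K\|u^k\|^2)^{1/2}$, with undefined terms equal to zero. Set
\[
 F(\hy)=\bs f(\hy)-\bs f(\hy^\star)-\ip{g^\star}{\hy-\hy^\star},\qquad
 \tilde g^k=g^k-g^\star,\qquad q^k=k(\hy^k-x^k_\parallel).
\]
The function $F$ is convex and $1$-smooth, has minimum $F(\hy^\star)=0$, and
$\nabla F(\hy^k)=\tilde g^k$ for $k\ge1$. Moreover
$F(\hy^k_\parallel)=f(\bar y^k)-f(y^\star)$. By \eqref{eq:protocol} and
$g^\star_\parallel=0$,
\begin{equation}\label{eq:means}
 k^2x^k_\parallel=(k-1)^2x^{k-1}_\parallel+a_kv^k_\parallel,\qquad
 w^k_{p,\parallel}=w^{k-1}_{p,\parallel}-\gamma_pa_ks^k_{p,\parallel},\qquad
 s^k_{p,\parallel}=\tilde g^k_{p,\parallel}\ \ (k\ge2\tau_p).
\end{equation}

The first lemma splits the error over the components. It is a variant of the
online-to-batch argument of \cite{Cutkosky,Joulani} in which the query point is
displaced by $q^k/k$.

\begin{lemma}\label{lem:split}
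For each $p$ let $D_p=\|\delta_p\|_K$,
$G_p=(\sum_{k=1}^Ka_k\|\tilde g_p^k\|^2)^{1/2}$, and
\[
 A_p=\sum_{k=1}^Ka_k\ip{\tilde g_p^k}{v^k_{p,\parallel}-\hy_p^\star},\qquad
 B_p=\|q_p^K\|^2-\sum_{k=1}^K\ip{\delta_p^k}{q_p^{k-1}} .
\]
Then
\[
 K^2\big(F(\hy^K_\parallel)+\|\hy^K_\perp\|^2\big)
 \le2\sum_p\big(A_p+B_p-\tfrac12D_p^2-\tfrac12G_p^2\big).
\]
\end{lemma}

\begin{proof}
Apply the left inequality of \eqref{eq:smooth} with $w=\hy^k$, once with
$u=\hy^{k-1}$ and weight $(k-1)^2$, and once with $u=\hy^\star$ and weight
$a_k=k^2-(k-1)^2$. Adding the two gives
\[
 k^2F(\hy^k)-(k-1)^2F(\hy^{k-1})
 \le\ip{\tilde g^k}{k^2\hy^k-(k-1)^2\hy^{k-1}-a_k\hy^\star}
 -\tfrac12\|\delta^k\|^2-\tfrac12a_k\|\tilde g^k\|^2 .
\]
By \eqref{eq:means}, the second argument of the inner product equals
$a_k(v^k_\parallel-\hy^\star)+kq^k-(k-1)q^{k-1}$. Also,
\[
 \ip{\tilde g^k}{kq^k-(k-1)q^{k-1}}
 =k\ip{\tilde g^k}{q^k}-(k-1)\ip{\tilde g^{k-1}}{q^{k-1}}-\ip{\delta^k}{q^{k-1}} .
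\]
Summing over $k=1,\dots,K$, we get
\begin{equation}\label{eq:sum}
 K^2F(\hy^K)-K\ip{\tilde g^K}{q^K}+\|q^K\|^2
 \le\sum_p\big(A_p+B_p-\tfrac12D_p^2-\tfrac12G_p^2\big).
\end{equation}
By the right inequality of \eqref{eq:smooth} with $u=x^K_\parallel$ and $w=\hy^K$,
the left side of \eqref{eq:sum} is at least
$K^2F(x^K_\parallel)+\frac12\|q^K\|^2$.

Next, \eqref{eq:smooth} gives $\frac12\|\nabla F(w)\|^2\le F(w)$, and hence, for
all $u,w$,
\begin{equation}\label{eq:move}
 F(u)\le F(w)+\tfrac12\|\nabla F(w)\|^2+\|u-w\|^2\le2F(w)+\|u-w\|^2 .
\end{equation}
Take $u=\hy^K_\parallel$ and $w=x^K_\parallel$. Since
$\|\hy^K_\parallel-x^K_\parallel\|^2+\|\hy^K_\perp\|^2=\|q^K\|^2/K^2$, we obtain
$K^2(F(\hy^K_\parallel)+\|\hy^K_\perp\|^2)\le2K^2F(x^K_\parallel)+\|q^K\|^2$,
which proves the claim.
\end{proof}

The remaining estimates hold for an arbitrary sequence $(g_p^k)_k$, so the coupling
between components plays no further role. Fix $p$ and drop it from the notation,
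except in $\gamma_p=\gamma/\tau^2$. It suffices to show
\begin{equation}\label{eq:goal}
 A+B\le\tfrac12D^2+\tfrac12G^2
 +\tau^2\big(R^2/\gamma+100\gamma\rho^2\|g^\star\|^2\big).
\end{equation}

\begin{lemma}\label{lem:regret}
$A\le(\frac1{2\gamma}+8)\tau^2R^2+\frac18G^2+5\gamma D^2$. If $K<2\tau$, then
$A\le2K^2R^2+\frac18G^2$.
\end{lemma}

\begin{proof}
For $k<2\tau$ we have $v^k_\parallel=w^k_\parallel=\hy^0_\parallel$, so the $k$-th
term of $A$ is at most $a_k(\frac18\|\tilde g^k\|^2+2R^2)$. The weights $a_k$ of
these terms add up to at most $\min\{K,2\tau\}^2$. This proves the second claim.

For $k\ge2\tau$, by \eqref{eq:v} and \eqref{eq:means}, the $k$-th term is
\begin{align*}
 a_k\ip{s^k_\parallel}{v^k_\parallel-\hy^\star}
 &=\frac{\|w^{k-1}_\parallel-\hy^\star\|^2-\|w^k_\parallel-\hy^\star\|^2}{2\gamma_p}
 +\gamma_pa_k^2\Big(\tfrac12\|s^k_\parallel\|^2
 -\ip{s^k_\parallel}{s^{k-1}_\parallel}\Big).
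\end{align*}
The fractions add up to at most $R^2/(2\gamma_p)$. The last term is at most
$\frac12\gamma_pa_k^2\|s^k_\parallel-s^{k-1}_\parallel\|^2$. For $k=2\tau$ this is
at most $\frac18a_k\|\tilde g^k\|^2$, because $s^{k-1}=0$ and
$\gamma_pa_k\le4\gamma\le\frac14$. For $k>2\tau$ it is at most
$\frac92\gamma\|\delta^k\|^2$, because $a_k\le3(k-1)$.
\end{proof}

We now turn to $B$. Multiply \eqref{eq:y} by $k$, subtract $kx^k_\parallel$ using
\eqref{eq:means}, and note that
$(k-1)(\hy^{k-1}-x^{k-1})=q^{k-1}-(k-1)x^{k-1}_\perp$. For $h^k:=q^k/\mu$ this
gives $h^0=0$ and
\begin{equation}\label{eq:h}
 h^k=(1-\omega)h^{k-1}+\delta^{k-1}+\nu^k,\qquad
 \nu^k:=\frac1\mu\Big[\frac{a_k}kv^k_\perp
 +\Big(\omega-\frac1k\Big)(k-1)x^{k-1}_\perp\Big].
\end{equation}
Define
\[
 Q=\sqrt\omega\,\|h\|_{K-1},\quad Z=\|h^K\|,\quad U=\sqrt{Q^2+Z^2},\quad
 V=\sqrt\tau\,\|\nu\|_K,\quad E=\sqrt\omega\,\|e\|_{K-1}.
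\]
Here $V$ measures the disagreement among the agents, and $E$ measures the variation
of the gradient on the time scale $\tau$. The next lemma shows that the correction
in \eqref{eq:y} produces a negative term that controls $E$.

\begin{lemma}\label{lem:dissipation}
$B\le\mu\big(12D^2+11V^2-\frac15U^2\big)$ and $E\le U+V$.
\end{lemma}

\begin{proof}
Let $\eta^k=h^k-h^{k-1}$. By \eqref{eq:h},
$\delta^{k-1}=\eta^k+\omega h^{k-1}-\nu^k$. As $\omega\le1$, it follows that
$\|\eta\|_K\le D+Q+V$. It also follows that
\[
 -\ip{\delta^{k-1}}{h^{k-1}}
 =\tfrac12\big(\|h^{k-1}\|^2-\|h^k\|^2+\|\eta^k\|^2\big)
 -\omega\|h^{k-1}\|^2+\ip{\nu^k}{h^{k-1}} .
\]
With all sums over $k=1,\dots,K$, the Cauchy--Schwarz inequality now gives
\begin{align*}
 -\sum\ip{\delta^k}{h^{k-1}}
 &=\sum\ip{\delta^k}{\eta^k}-\ip{\delta^K}{h^K}-\sum\ip{\delta^{k-1}}{h^{k-1}}\\
 &\le D(D+Q+V)+DZ-\tfrac12Z^2+\tfrac12(D+Q+V)^2-Q^2+QV\\
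 &=\tfrac32D^2+D(2Q+Z)+2DV+2QV+\tfrac12V^2-\tfrac12U^2 .
\end{align*}
We have $D(2Q+Z)\le\sqrt5DU\le10D^2+\frac18U^2$, $2DV\le\frac12D^2+2V^2$ and
$2QV\le\frac18U^2+8V^2$. So the last line is at most $12D^2+11V^2-\frac14U^2$.
Multiplying by $\mu$ and adding $\|q^K\|^2=\mu^2Z^2\le\mu U^2/25$ proves the first
claim.

For the second, let $\zeta^k=h^k-e^{k-1}$, with $e^{-1}=0$. By \eqref{eq:e} and
\eqref{eq:h}, $\zeta^0=0$ and $\zeta^k=(1-\omega)\zeta^{k-1}+\nu^k$. Young's
inequality gives $\|\zeta\|_K\le\tau\|\nu\|_K$. Hence
$E\le\sqrt\omega\|h\|_K+\sqrt\omega\|\zeta\|_K\le U+V$.
\end{proof}

Conversely, $V$ is bounded by a small multiple of $E$. This closes a small-gain
loop, a technique used for gradient tracking in \cite{DIGing}.

\begin{lemma}\label{lem:gain}
$V\le300\,\tau R+1750\,\gamma\,\big(27E+2G+4\rho\tau\|g^\star\|\big)$.
\end{lemma}

\begin{proof}
Let $\kappa_j=\rho^{\lfloor j/\tau\rfloor}\le1$. Grouping the indices into blocks
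of length $\tau$ and using $\rho\le\frac12$, we find
\begin{equation}\label{eq:kernel}
\begin{gathered}
 \sum_{j\ge0}\kappa_j\le2\tau,\qquad \sum_{j\ge0}\kappa_j^2\le\tfrac43\tau,\qquad
 \sum_{j\ge0}\Big(1+\frac j\tau\Big)\kappa_j\le\tau\sum_{i\ge0}(i+2)2^{-i}=6\tau,\\
 \sum_{k\ge2\tau}k^2\kappa_{k-\tau}^2\le\rho^2\tau^3\sum_{i\ge0}(i+3)^24^{-i}
 \le16\rho^2\tau^3 .
\end{gathered}
\end{equation}

\emph{Step 1: the gradient tracker.} Let $Y=\sqrt\omega\,\|(ks^k_\perp)_k\|_{K-1}$.
We claim that
\begin{equation}\label{eq:Y}
 Y\le27E+2G+4\rho\tau\|g^\star\| .
\end{equation}
If $K\le2\tau$ then $Y=0$, so let $K>2\tau$. Put $u^t=t(z^t-z^{t-1})$ for $t>\tau$,
and $u^t=0$ otherwise. For $t>\tau$, \eqref{eq:e} and \eqref{eq:z} give
\[
 u^t=t\Big(\frac{\delta^t+e^{t-1}}{t-1}-\frac{e^t}t\Big)
 =\frac{e^t}{t-1}+\frac{\omega t}{t-1}\,e^{t-1}.
\]
Thus $\|u^t\|\le\omega(\|e^t\|+2\|e^{t-1}\|)$ and
$\|u\|_{K-1}\le3\omega\|e\|_{K-1}$.

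The protocol in \eqref{eq:s} receives zero before time $\tau$, then $z^\tau$, and
then $u^t/t$. Since $k/t\le1+(k-t)/\tau$ for $\tau\le t\le k$, we get from
\eqref{eq:protocol}, for $k\ge2\tau$,
\[
 k\|s^k_\perp\|\le\|e^k\|+k\kappa_{k-\tau}\|z^\tau\|
 +\sum_{t=\tau+1}^k\Big(1+\frac{k-t}\tau\Big)\kappa_{k-t}\|u^t\| .
\]
By Young's inequality and \eqref{eq:kernel},
\begin{equation}\label{eq:Y1}
 Y\le19E+4\rho\tau\|z^\tau\| .
\end{equation}
For each $t\in\{\tau,\dots,2\tau-1\}$ we have
$z^\tau=g^\star+\tilde g^t-e^t/t-\sum_{j=\tau+1}^tu^j/j$. Take norms and sum over
these $\tau$ values of $t$. By the Cauchy--Schwarz inequality and $a_t\ge\tau$,
\[
 \tau\|z^\tau\|\le\tau\|g^\star\|
 +\sum_{t=\tau}^{2\tau-1}\big(\|\tilde g^t\|+\omega\|e^t\|+\|u^t\|\big)
 \le\tau\|g^\star\|+G+E+3E .
\]
Substituting in \eqref{eq:Y1} and using $\rho\le\frac12$ proves \eqref{eq:Y}.

\emph{Step 2: the variables $w$ and $v$.} We have $\|\hy^0_\perp\|\le R$ and
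$a_t\le2t$. So \eqref{eq:wx}, \eqref{eq:protocol}, \eqref{eq:kernel} and Young's
inequality give
\[
 \|w_\perp\|_{K-1}\le\sqrt{4\tau/3}\,R+4\tau\gamma_p\sqrt\tau\,Y .
\]
In \eqref{eq:v}, $s^0=0$ and $a_k\le3(k-1)$ for $k\ge2$. Hence
$\|v_\perp\|_K\le\|w_\perp\|_{K-1}+3\gamma_p\sqrt\tau\,Y$. As
$\gamma_p\tau^2=\gamma$,
\begin{equation}\label{eq:vperp}
 \sqrt\tau\,\|v_\perp\|_K\le1.2\,\tau R+7\gamma Y .
\end{equation}

\emph{Step 3: the variable $x$.} By \eqref{eq:wx}, \eqref{eq:protocol} and
$a_t\le2k$ for $t\le k$,
\[
 k\|x^k_\perp\|\le2\sum_{t=1}^k\kappa_{k-t}\|v^t_\perp\| .
\]
Young's inequality gives $\|(kx^k_\perp)_k\|_K\le4\tau\|v_\perp\|_K$. Hardy's
inequality and $\kappa_j\le1$ give $\|x_\perp\|_K\le4\|v_\perp\|_K$. By
\eqref{eq:h},
\[
 \mu\|\nu^k\|\le2\|v^k_\perp\|+\omega(k-1)\|x^{k-1}_\perp\|+\|x^{k-1}_\perp\| ,
\]
so $\mu\|\nu\|_K\le10\|v_\perp\|_K$, that is, $V\le250\sqrt\tau\|v_\perp\|_K$. The
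lemma follows from \eqref{eq:vperp} and \eqref{eq:Y}.
\end{proof}

We now prove \eqref{eq:goal}. Substitute $E\le U+V$ in Lemma~\ref{lem:gain}. Since
$1750\cdot27\gamma\le0.04725$, solving for $V$ gives
\[
 V\le315\,\tau R+0.05\,U+0.004\,G+7350\,\gamma\rho\tau\|g^\star\| .
\]
The square of a sum of four terms is at most four times the sum of their squares,
and $44\mu=1.76$. Therefore
\[
 11\mu V^2\le1.8\cdot10^5\,\tau^2R^2+0.11\,\mu U^2+\tfrac18G^2
 +10^8\gamma^2\rho^2\tau^2\|g^\star\|^2 .
\]
The term in $U^2$ is absorbed by the negative term of
Lemma~\ref{lem:dissipation}. Adding Lemma~\ref{lem:regret}, we obtain
\[
 A+B\le(0.48+5\gamma)D^2+\tfrac14G^2
 +\Big(\frac1{2\gamma}+8+1.8\cdot10^5\Big)\tau^2R^2
 +10^8\gamma^2\rho^2\tau^2\|g^\star\|^2 .
\]
For $\gamma\le10^{-6}$ this implies \eqref{eq:goal}, and Lemma~\ref{lem:split}
gives \eqref{eq:main}.

Finally, let $\hy^0\in\mc C$ and consider a component with $\tau\ge K$. Up to time
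$K$ the variables $s,w_\perp,v_\perp,x_\perp$ vanish, so $V=0$.
Lemmas~\ref{lem:regret} and~\ref{lem:dissipation} give
$A+B\le2K^2R^2+\frac18G^2+0.48D^2$. Hence \eqref{eq:goal} holds with $K$ in place
of $\tau$, which proves the last claim. \qed

\section{Proof of Corollary~\ref{cor:merit}}

Let $K$ be the power of two with $2K\le k<4K$, and let
$\sigma=\max_p\rho_p^{\lfloor k/(4\tau_p)\rfloor}\le1$. By \eqref{eq:protocol} and
\eqref{eq:main},
\[
 \hat\hy^k_\parallel=\hy^K_\parallel,\qquad
 \|\hat\hy^k_\perp\|\le\sigma\|\hy^K_\perp\|\le4\sigma\sqrt{H/L}\,/k .
\]
For general $L$, \eqref{eq:move} reads $F(u)\le2F(w)+L\|u-w\|^2$. Therefore
$F(\hat\hy^k)\le2F(\hy^K_\parallel)+L\|\hy^K_\perp\|^2\le2H/K^2\le32H/k^2$. Since
$\bs f(\hy)-\bs f(\hy^\star)=F(\hy)+\ip{g^\star}{\hy_\perp}$ and $F\ge0$, we have
$\mathfrak M(\hy)\le F(\hy)+\|g^\star\|\|\hy_\perp\|$, which gives the bound. The
last claim follows from $\tau_p^2\le16\chi_p$. \qed

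\section{Proof of Theorem~\ref{th:lower}}

Fix $p$ and let $n=2\lceil k/\Delta_p\rceil\le n_p$. Denote the coordinates of
$y_p$ by $\xi_1,\xi_2,\dots$, and let $\xi_0$ be the constant $r_p/\sqrt n$. Define
\[
 \psi_j(y_p)=\frac{\ell_p}8(\xi_j-\xi_{j-1})^2,\qquad j=1,\dots,n .
\]
Give the terms with odd $j$ to each agent of $\mc A_p$ and those with even $j$ to
each agent of $\mc B_p$. Let $f_{i,p}$ be the sum of the terms given to agent $i$.
The Hessian of $\sum_j\psi_j$ has norm at most $\ell_p$, so (a) holds. The sum
$\sum_if_{i,p}=m_p\sum_j\psi_j$ is nonnegative. It vanishes at the point with
$\xi_1=\dots=\xi_n=\xi_0$ and all other coordinates zero, so (b) holds.

Let $t_j\ge1$ be the first iteration after which some $\mc M_{i,p}$ contains a
vector with a nonzero coordinate of index at least $j$, with $t_j=\infty$ if there
is none. Up to and including iteration $t_j$, the $p$-th block of every query is
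supported on indices below $j$. The $p$-th block of every gradient is then
supported on indices at most $j$. Hence $t_{j+1}\ge t_j+1$.

We claim that $t_{j+1}\ge t_j+\Delta_p$ for odd $j<n$. We may assume that
$\Delta_p\ge2$ and $t_{j+1}<\infty$. Up to and including iteration $t_{j+1}$, all
queries vanish on the indices above $j$. So coordinate $j+1$ first appears through
$\psi_{j+1}$, at an agent of $\mc B_p$ whose query has $\xi_j\ne0$. Until then, a
query with $\xi_j=0$ yields a gradient with nonzero $j$-th coordinate only through
$\psi_j$. This happens only at agents of $\mc A_p$, and not before iteration $t_j$.
Every other agent must first receive coordinate $j$ from a neighbor. It travels one
edge per iteration, which proves the claim.

Consequently $t_n\ge1+\frac n2\Delta_p>k$, and the output has $\xi_n=0$. By the
Cauchy--Schwarz inequality,
\[
 \sum_{j=1}^n\psi_j(y_p)\ge\frac{\ell_p\xi_0^2}{8n}=\frac{\ell_pr_p^2}{8n^2}
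 \ge\frac{\ell_pr_p^2}{128}\min\Big\{1,\frac{\Delta_p^2}{k^2}\Big\},
\]
because $n\le4\max\{1,k/\Delta_p\}$. Multiplying by $m_p$ and summing over $p$
gives (c). \qed

\section{Proof of Corollary~\ref{cor:minimax}}

For the lower bound, let $\mc A_p$ and $\mc B_p$ be singletons that attain the
inner maximum in \eqref{eq:dp}, so that $\Delta_p=d_p$. Set $L_{i,p}=\Lambda_p/3$
for these agents, and divide a further $\Lambda_p/3$ equally among the other agents
of $\mc I_p$, if any. Then apply Theorem~\ref{th:lower} with $\ell_p=\Lambda_p/3$.

For the upper bound, let $\mc E_p=\mc I_p$ and give the stacked space the inner
product $\sum_p\sum_{i\in\mc I_p}L_{i,p}\ip{u_{i,p}}{w_{i,p}}$. In this inner
product $\bs f$ is convex and $1$-smooth, and its gradient has the locally
computable blocks $\nabla_{y_p}f_i/L_{i,p}$. The components remain mutually
orthogonal, and $\Ppar$ becomes the average with weights $L_{i,p}$, so that
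$\Ppar g^\star=0$ still holds. The protocol of Example~\ref{ex:tree} computes this
average if the weights are summed along with the data. The proof of
Theorem~\ref{th:main} uses no other property of the inner product. Apply it with
$L=1$, $\gamma=10^{-6}$, $\hy^0=0$, $\tau_p=4d_p$ and $\rho_p=0$. Since
$R_p^2\le\Lambda_pr_p^2$,
\[
 f(\bar y^k)-f(y^\star)\le\frac{2\cdot10^6}{k^2}\sum_p\min\{4d_p,k\}^2\Lambda_pr_p^2
 \le3.2\cdot10^7\,\Phi_k .
\]
This proves the corollary. \qed

\begin{thebibliography}{99}\small

\bibitem{Mota} J.~F.~C. Mota, J.~M.~F. Xavier, P.~M.~Q. Aguiar and M.~P\"uschel,
``Distributed optimization with local domains: Applications in MPC and network
flows,'' \emph{IEEE Trans. Autom. Control}, 2015.

\bibitem{END} M.~Bianchi and S.~Grammatico, ``The END: Estimation Network Design
for games under partial-decision information,'' arXiv:2208.11377.

\bibitem{BG} M.~Bianchi and S.~Grammatico, ``Estimation Network Design framework
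for efficient distributed optimization,'' arXiv:2404.15273.

\bibitem{ABC} J.~Xu, Y.~Tian, Y.~Sun and G.~Scutari, ``Distributed algorithms for
composite optimization: Unified framework and convergence analysis,''
\emph{IEEE Trans. Signal Process.}, 2021.

\bibitem{LiLin} H.~Li and Z.~Lin, ``Accelerated gradient tracking over time-varying
graphs for decentralized optimization,'' arXiv:2104.02596.

\bibitem{QuLi} G.~Qu and N.~Li, ``Accelerated distributed Nesterov gradient
descent,'' \emph{IEEE Trans. Autom. Control}, 2020.

\bibitem{Scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee and L.~Massouli\'e,
``Optimal convergence rates for convex distributed optimization in networks,''
\emph{J. Mach. Learn. Res.}, 2019.

\bibitem{Salim} A.~Salim, L.~Condat, D.~Kovalev and P.~Richt\'arik, ``An optimal
algorithm for strongly convex minimization under affine constraints,''
\emph{AISTATS}, 2022.

\bibitem{Yarmoshik} D.~Yarmoshik, N.~T. Nguyen, A.~Rogozin and A.~Gasnikov,
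``Decentralized optimization with mixed affine constraints,'' arXiv:2602.04479.

\bibitem{MinMin} D.~Kovalev, A.~Gasnikov and G.~Malinovsky, ``An optimal algorithm
for strongly convex min-min optimization,'' arXiv:2212.14439.

\bibitem{QuRichtarik} Z.~Qu and P.~Richt\'arik, ``Coordinate descent with arbitrary
sampling I: Algorithms and complexity,'' arXiv:1412.8060.

\bibitem{Even} M.~Even, H.~Hendrikx and L.~Massouli\'e, ``Asynchronous speedup in
decentralized optimization,'' arXiv:2106.03585.

\bibitem{ZhangJaillet} J.~Zhang and P.~Jaillet, ``Multi-timescale primal dual
hybrid gradient with application to distributed optimization,'' arXiv:2506.15387.

\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.

\bibitem{ZhuMartinez} M.~Zhu and S.~Mart\'inez, ``Discrete-time dynamic average
consensus,'' \emph{Automatica}, 2010.

\bibitem{Cutkosky} A.~Cutkosky, ``Anytime online-to-batch, optimism and
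acceleration,'' \emph{ICML}, 2019.

\bibitem{Joulani} P.~Joulani, A.~Raj, A.~Gy\"orgy and C.~Szepesv\'ari, ``A simpler
approach to accelerated optimization: Iterative averaging meets optimism,''
\emph{ICML}, 2020.

\bibitem{Attouch} H.~Attouch, Z.~Chbani, J.~Fadili and H.~Riahi, ``First-order
optimization algorithms via inertial systems with Hessian driven damping,''
\emph{Math. Program.}, 2022.

\bibitem{ArjevaniShamir} Y.~Arjevani and O.~Shamir, ``Communication complexity of
distributed convex learning and optimization,'' \emph{NeurIPS}, 2015.

\bibitem{DIGing} A.~Nedi\'c, A.~Olshevsky and W.~Shi, ``Achieving geometric
convergence for distributed optimization over time-varying graphs,''
\emph{SIAM J. Optim.}, 2017.

\end{thebibliography}
\end{document}
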